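# No Iterative Algorithm Solves All Split Fixed Point Inclusion Problems for Multi-Valued Nonexpansive Mappings on ℓ₂, with Some Applications

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence theorems for multi-valued nonexpansive mappings usually assume the endpoint condition $Sp=\{p\}$ at fixed points. We show that no choice of algorithm removes it. For every deterministic or randomized algorithm on $\ell_2$ that evaluates $S$ finitely many times per step, there is a demiclosed nonexpansive mapping, with closed bounded convex values and with a fixed point, whose iterates almost surely fail to converge weakly to a fixed point. More precisely, for nonexpansive mappings whose values are translates of one closed bounded subset $K$ of a closed hyperplane, a convergent algorithm exists exactly when $K$ is $\sigma$-compact. For solvable split fixed point inclusion problems with a demiclosed quasi-nonexpansive mapping on a separable Hilbert space, two successive limits always suffice. Without demiclosedness, no finite number of limits does. We also give a class of uniquely solvable problems that can be solved weakly but not strongly. Finally, for normalized problems with quasi-nonexpansive mappings having at most $k\ge2$ values, the dimension-free query complexity at accuracy $\varepsilon$ is $k^{\Theta(\varepsilon^{-2})}$.

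**Keywords:** split variational inclusion problem; multi-valued nonexpansive mapping; endpoint condition; query complexity; Hilbert space

**MSC:** 47H04; 47H09; 47J25; 03E15; 68Q17

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, $A:H_1\to H_2$ be bounded and linear, and $B_1,B_2$ be maximal monotone on $H_1,H_2$, with resolvents $J_i=(I+\lambda B_i)^{-1}$, $\lambda>0$. The *split variational inclusion problem* **(SVIP)** [1,2] asks for a point of

$$\Omega=\{x\in H_1:0\in B_1x,\ 0\in B_2Ax\}.$$

Let $S$ map $H_1$ into the family $CB(H_1)$ of nonempty closed bounded sets. The *fixed point problem* **(FPP)** asks for a point of $F(S)=\{x:x\in Sx\}$. Shehu and Agbebaku [3] joined these in the *split fixed point inclusion problem* **(SFPIP)**:

$$\text{find } p\in F(S)\cap\Omega. \tag{1}$$

For a single-valued nonexpansive mapping, the existence of a fixed point is enough to make Halpern's iteration converge strongly [4]. Projection methods give strong convergence for single-valued quasi-nonexpansive mappings under mild closedness assumptions [5,6].

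The multi-valued theory has needed more. Pietramala [7] showed that Browder's convergence theorem does not extend directly. Sastry and Babu [8] and Panyanak [9] studied Mann and Ishikawa schemes, and Song and Wang [10] corrected the latter work under the *endpoint condition*

$$Sp=\{p\}\quad\text{for all }p\in F(S). \tag{2}$$

Shahzad and Zegeye [11] treated quasi-nonexpansive mappings under (2). They also gave a version that assumes, instead of (2), that the best approximation operator of $S$ is nonexpansive. Condition (2) remains standard in recent work [12,13].

In 2019, Phairatchatniyom et al. [14] proposed the inertial scheme

$$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1}),\\ u_n=J_1(y_n+\gamma_nA^*(J_2-I)Ay_n),\\ x_{n+1}=\alpha_nf_n(x_n)+\beta_nx_n+\delta_n(\xi v_n+(1-\xi)u_n),\quad v_n\in Sx_n.\end{cases} \tag{3}$$

They stated that it converges strongly to a solution whenever (1) is solvable and $S$ is quasi-nonexpansive and demiclosed. Condition (2) is absent from their statement, but their estimate (17) uses it. Indeed, on $\mathbb R$ take $Sx=[-1,1]$, $A=I$, $J_1=J_2=f_n=0$, $\theta_n=0$, $v_n=1$ and $x_1>0$. Then $x_{n+1}\ge\xi\inf_n\delta_n>0$, while the only solution is $0$. This leaves the basic question: *does some other algorithm achieve the stated conclusion?*

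In this paper, we answer this question in the negative, already for the problem **(FPP)** with nonexpansive, convex-valued mappings on $\ell_2$. The algorithm may see the whole set $Sx$, remember everything, and use randomness.

- Theorem 1 determines exactly which sets in a closed hyperplane cause this failure when their translates are the values of $S$.
- Theorem 2 treats mappings of bounded range with one linear constraint. It also shows that weak convergence cannot always be upgraded to strong convergence, in contrast with [5].
- Theorem 3 shows that, under the hypotheses of [14] and on separable spaces, two successive limits suffice.
- Theorem 4 finds the cost of dropping (2) for finite-valued quasi-nonexpansive mappings.

We then give applications to variational inequalities and games.

Our model of computation follows Nemirovsky and Yudin [15], and counting successive limits is Hansen's idea [16]. Neumann [17] studied the single-valued problem in computable analysis. We also borrow from logic. Lemma 2 adapts the proof of the low basis theorem [18]. Lemmas 3 and 6 build on the fact that cluster points cannot be found in one limit [19], on the measure argument of [18], and on standard codings by trees. Lemma 4 is a metric form of an argument of Hurewicz [20, Theorem 7.10].

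## 2. Preliminaries

Throughout, $H_1$ and $E$ are separable real Hilbert spaces. We write $\widehat H$ for the Hausdorff metric, $B(x,\rho)$ for a closed ball, and $[i]=\{1,\dots,i\}$. A set is *$\sigma$-compact* if it is a countable union of norm compact sets.

**Definition 1.** A mapping $S:H_1\to CB(H_1)$ is called:

1. *nonexpansive* if $\widehat H(Sx,Sy)\le\|x-y\|$ for all $x,y$;
2. *quasi-nonexpansive* if $F(S)\ne\emptyset$ and this inequality holds whenever $y\in F(S)$;
3. *demiclosed* if $x_n\rightharpoonup x$ and $d(x_n,Sx_n)\to0$ imply $x\in Sx$;
4. *demicompact* if every bounded sequence with $d(x_n,Sx_n)\to0$ has a norm convergent subsequence.

An instance of (1) is *admissible* if it has a solution and $S$ is quasi-nonexpansive and demiclosed.

**Definition 2.** A *query* at $q$ returns the set $Sq$. An *algorithm* is any rule which, for $n=0,1,\dots$, chooses an output $x_n$ and a query point $q_n$ from the answers $Sq_0,\dots,Sq_{n-1}$. A *randomized algorithm* is a family of such rules indexed by a random parameter $\omega$, with $x_n,q_n$ measurable in $\omega$ for each fixed $S$.

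A *tower of height $\ell$* is a family of outputs $x_{n_1,\dots,n_\ell}$, each obtained deterministically from finitely many adaptive queries. Its result is $\lim_{n_1}\cdots\lim_{n_\ell}x_{n_1,\dots,n_\ell}$.

By repeating outputs, every scheme with finitely many evaluations of $S$ per iteration becomes an algorithm in this sense. Our negative results allow full knowledge of $A,B_1,B_2$. Our positive results use only finitely many evaluations of $A,A^*,J_1,J_2$ per query, but they do not bound the work between queries.

Put $e(x)=(I-J_2)Ax$ and define the residual

$$r(x)=\max\{d(x,Sx),\ \|x-J_1x\|,\ \|e(x)\|\}.$$

**Lemma 1.** *For $p\in\Omega$ and $x\in H_1$,*

$$\|J_1x-p\|^2\le\|x-p\|^2-\|x-J_1x\|^2,\qquad \langle x-p,A^*e(x)\rangle\ge\|e(x)\|^2. \tag{4}$$

*For an admissible instance, $r(x)\le\max\{2,\|A\|\}\|x-p\|$ for every solution $p$. Moreover, if $x_n\rightharpoonup x$ and $r(x_n)\to0$, then $x$ is a solution.*

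**Proof.** The maps $J_i$ and $I-J_i$ are firmly nonexpansive, which gives (4). Together with $d(p,Sx)\le\|x-p\|$, it also gives the bound on $r$. The last assertion follows from the demiclosedness of $S$, $I-J_1$ and $I-J_2$, and the weak continuity of $A$. □

Fix a countable base $U_1,U_2,\dots$ of open balls of $H_1$. For a nonempty set $Q$, put $W_0(Q)=H_1$. If $W_{j-1}(Q)\cap U_j$ meets $Q$, we *accept* $U_j$ and let $W_j(Q)=W_{j-1}(Q)\cap U_j$. Otherwise let $W_j(Q)=W_{j-1}(Q)$. Each $W_j(Q)$ is open and convex and meets $Q$.

**Lemma 2.** *Let $Z\ne\emptyset$, and let $\{Q_m\}$ be an eventually decreasing sequence of nonempty subsets of $H_1$. Suppose that:*

*(a) every weak cluster point of a bounded sequence $x_m\in Q_m$ lies in $Z$;*

*(b) for each $z\in Z$ and all large $m$, the set $Q_m$ is dense in some neighborhood of $z$.*

*Then any sequence $x_m\in Q_m\cap W_m(Q_m)$ converges strongly to a point of $Z$.*

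**Proof.** By induction on $j$, the set $W_j(Q_m)$ equals a fixed set $W_j$ for large $m$. The ball $U_j$ is eventually accepted exactly when $W_{j-1}\cap U_j$ meets $Q_m$ for all large $m$. By (b), this happens whenever $U_j$ contains a point of $Z\cap\overline{W_{j-1}}$.

Since $Z\ne\emptyset$, some ball is eventually accepted, so $\{x_m\}$ is bounded. Let $z$ be a weak cluster point. By (a) and convexity, $z\in Z\cap\overline{W_j}$ for every $j$. Thus every $U_j$ containing $z$ is eventually accepted, and so contains $x_m$ for large $m$. Hence $x_m\to z$. □

Next we describe a task that cannot be done in one limit. An *array* is a sequence $\alpha=(\alpha(N))_{N\ge1}$, where

$$\alpha(N)=(\alpha_1(N),\dots,\alpha_N(N)),\qquad \alpha_i(N)\in[i].$$

A value $a$ is *recurrent in row $i$* if $\alpha_i(N)=a$ for infinitely many $N$.

**Lemma 3.** *Let $Y_N(i)\in[i]$, for $N,i\ge1$, be random variables on a fixed probability space. Suppose that $Y_N(i)$ depends on $\alpha$ only through $\alpha(1),\dots,\alpha(N)$. Then, for some $\alpha$, the following event has probability zero: for every $i$, the sequence $Y_N(i)$ is eventually constant and its final value is recurrent in row $i$.*

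**Proof.** Put $\varepsilon_i=2/(1+\frac12+\dots+\frac1i)$ and $\alpha(1)=(1)$. Suppose that $\alpha(1),\dots,\alpha(N)$ are chosen, and fix $i\le N+1$. For $m\le N$, let

$$P_{m,N}(a)=\mathbb P\{Y_n(i)=a\text{ for all }m\le n\le N\}.$$

Start with $R=[i]$ and visit the pairs $(m,a)$, $m\le N$, in lexicographic order. At $(m,a)$, delete $a$ if it is still in $R$ and $P_{m,N}(a)\ge\varepsilon_i/|R|$. The set $R$ cannot become empty, since this would give $\sum_a\mathbb P\{Y_N(i)=a\}\ge2$. Let $\alpha_i(N+1)=\min R$. This defines $\alpha$.

Fix $i$. As $N\to\infty$, $P_{m,N}(a)$ decreases to a limit $P_m(a)$. Run the same procedure over all pairs with the numbers $P_m(a)$. It reaches its final set $R_\infty$ after finitely many tests.

Since the convergence is decreasing, each test $P_{m,N}(a)\ge c$ has the same outcome as $P_m(a)\ge c$ for large $N$. So each finite initial part of the limiting procedure is reproduced for large $N$. Therefore $\alpha_i(N)\in R_\infty$ for large $N$.

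For $a\in R_\infty$, we have $P_m(a)<\varepsilon_i/|R_\infty|$ for all large $m$. Hence $Y_N(i)$ is eventually constant with value in $R_\infty$ with probability at most $\varepsilon_i$. Since $\varepsilon_i\to0$, the result follows. □

Let $\Sigma=\{0,1,2,\dots\}\cup\{\infty\}$. For a finite word $s$ over $\Sigma$, write $|s|$ for its length and $s^-$ for the word without its last letter. A *tree* is a nonempty set of finite words closed under prefixes. A *branch* is an infinite word $g$ all of whose prefixes $g|n$ are in the tree. The words of length $n$ form its $n$th *level*.

**Definition 3.** A *ball system* in a closed set $K\subset E$ consists of points $c_s\in K$ and numbers $h_s>0$, indexed by all finite words, with the following properties. Writing $D_s=B(c_s,3h_{s^-})$ for $s\ne\emptyset$:

1. for each $s$, the balls $D_{sa}$, $a\in\Sigma$, are pairwise disjoint;
2. for $s\ne\emptyset$, we have $h_s\le h_{s^-}/3$ and $D_{sa}\subset B(c_s,2h_{s^-})$.

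For an infinite word $g$, the limit $c_g=\lim_nc_{g|n}$ lies in $K$ and in the interior of every $D_{g|n}$. Different infinite words give different points.

For example, let $e_0,e_1,\dots$ be orthonormal and $e_\infty=0$. Then

$$c_s=\sum_{j=1}^{|s|}8^{-j}e_{s_j},\qquad h_s=8^{-|s|-2} \tag{5}$$

is a ball system in the unit ball.

**Lemma 4.** *Every closed set $K\subset E$ that is not $\sigma$-compact contains a ball system.*

**Proof.** Remove from $K$ all relatively open sets that can be covered by countably many compact sets. By separability, the removed part also has such a cover. So the remainder $K'$ is closed and nonempty. For $z\in K'$ and $\rho>0$, the set $K'\cap B(z,\rho)$ is not compact, since otherwise $z$ would have been removed. Hence it contains an infinite uniformly separated set.

Choose $c_\emptyset\in K'$, and read $h_{\emptyset^-}$ as $1$. Given $c_s\in K'$ and $h_{s^-}$, choose points $c_{sa}\in K'\cap B(c_s,h_{s^-})$ and $0<h_s\le h_{s^-}/3$ so that these points are more than $6h_s$ apart. □

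Given a ball system and a tree $T$, define

$$b_s(x)=\min\Big\{1,\Big(3-\frac{\|x-c_s\|}{h_{s^-}}\Big)_+\Big\},\qquad \varphi_T(x)=h_\emptyset-\sum_{s\in T\setminus\{\emptyset\}}(h_{s^-}-h_s)b_s(x). \tag{6}$$

**Lemma 5.** *The following hold:*

1. *$\varphi_T$ is nonnegative and $1$-Lipschitz. Its zeros are the points $c_g$, where $g$ is a branch of $T$.*
2. *If $\varphi_T(x)>0$, this value is determined by the membership in $T$ of finitely many words. For fixed $x$, the Borel function $T\mapsto\varphi_T(x)$ has countable range.*
3. *If $T$ has finite levels and $\varphi_T(x_m)\to0$, then a subsequence of $\{x_m\}$ converges strongly to a zero of $\varphi_T$.*

**Proof.** The words $s$ with $x\in D_s$, together with $\emptyset$, form a chain under the prefix order. At every nonempty word of the chain that has a successor in it, $b_s(x)=1$. Thus (6) telescopes.

If the chain has a last word $s$ in $T$, then

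$$\varphi_T(x)\ge h_s>0. \tag{7}$$

The value is then determined by the membership of $s$ and of the next word of the chain, if there is one. Otherwise the chain is a branch $g$ of $T$, $x=c_g$ and $\varphi_T(x)=0$. This proves (2) and the description of the zeros.

Adding a leaf $s$ to a finite tree changes $\varphi_T$ only inside $D_s$, where it was constant. The new function is $1$-Lipschitz on $D_s$ and unchanged on its boundary. Splitting segments at this boundary shows, by induction, that $\varphi_T$ is $1$-Lipschitz for finite $T$. The general case follows by a pointwise limit.

For (3), fix $n$. By (7), for large $m$ the point $x_m$ lies in one of the finitely many balls $D_s$ with $s\in T$ and $|s|=n$. A diagonal argument gives a branch $g$ and a subsequence converging to $c_g$. □

**Lemma 6.** *To each array $\alpha$ one can assign trees $T_1(\alpha)$ and $T_2(\alpha)$ such that:*

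1. *the membership of any given word depends on finitely many of the $\alpha(N)$;*
2. *a fixed rule reads off a recurrent value of row $i$ from finitely many letters of any branch and finitely many of the $\alpha(N)$;*
3. *all levels of $T_1(\alpha)$ are finite and nonempty;*
4. *$T_2(\alpha)$ has exactly one branch $g$, and words of $T_2(\alpha)$ whose lengths tend to infinity converge to $g$ letter by letter, where $\Sigma$ is the one-point compactification of the nonnegative integers.*

**Proof.** For $N\ge n$, let $t_n(N)$ be the least $M\ge n$ such that $\alpha(M)$ and $\alpha(N)$ have the same first $n$ entries. Put

$$T_1(\alpha)=\{(t_1(N),\dots,t_n(N)):0\le n\le N\}.$$

Level $n$ has between $1$ and $n!$ words. A word $s$ of length $n\ge1$ belongs to this tree exactly when $n\le s_n<\infty$ and $s=(t_1(s_n),\dots,t_n(s_n))$. For a branch $g$ and $n\ge i$, we have $g_n\ge n$ and $\alpha_i(g_n)=\alpha_i(g_i)$. So $\alpha_i(g_i)$ is recurrent.

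To define $T_2$, let $L_{i,a}=\{0\}\cup\{N\ge i:\alpha_i(N)=a\}$. Label the positions of a word by a fixed enumeration of the triples $(i,a,m)$, where $a\in[i]$ and $m\ge0$. For a word $s$, let $M(s)$ be the maximum of its length and its finite letters. Put $s$ in $T_2(\alpha)$ if the following hold at all positions present in $s$:

- for $m\ge1$, $s(i,a,m)=\min(L_{i,a}\cap[m,M(s)])$, where $\min\emptyset=\infty$;
- either $s(i,a,0)=\max(L_{i,a}\cap[0,M(s)])$, or else $s(i,a,0)=\infty$ and all letters $s(i,a,m)$ with $m\ge1$ are finite.

These conditions pass to prefixes and involve only $\alpha(N)$ with $N\le M(s)$. One branch is given by

$$g(i,a,0)=\sup L_{i,a},\qquad g(i,a,m)=\min(L_{i,a}\cap[m,\infty))\quad(m\ge1).$$

Now let $s\in T_2(\alpha)$ with $|s|\to\infty$. For fixed $m\ge1$, eventually $s(i,a,m)=g(i,a,m)$. If $L_{i,a}$ is infinite, both alternatives give $s(i,a,0)\to\infty$. If it is finite, some $s(i,a,m)$ with $m\ge1$ is eventually infinite, and so eventually $s(i,a,0)=\max L_{i,a}$. This proves (4), including uniqueness. Finally, the least $a$ with $g(i,a,0)=\infty$ is recurrent in row $i$. □

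## 3. The Main Results

We first show that no algorithm can locate the zeros of the functions (6). In the next lemma, a query at $q\in E$ returns the exact value $\varphi_T(q)$.

**Lemma 7.** *Fix a randomized algorithm with outputs in $E$.*

1. *For every ball system there is a tree $T$ with finite nonempty levels such that, almost surely, the outputs do not converge weakly to a zero of $\varphi_T$.*
2. *For the system (5) there is a tree $T$ such that $\varphi_T$ has exactly one zero $z$, every sequence with $\varphi_T(x_m)\to0$ converges weakly to $z$, and, almost surely, the outputs do not converge strongly to $z$.*

**Proof.** Use the tree $T_1$ in case (1) and $T_2$ in case (2). We turn the algorithm into guesses as in Lemma 3.

**Step 1: the instances.** For $\beta\in\{0,1\}^{\mathbb N}$ and $\pi=(\alpha,\beta)$, let $T(\pi)$ consist of all prefixes of the words

$$(s_1,\beta_1,\dots,s_n,\beta_n),$$

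where $s$ runs through the chosen tree. Properties (3) and (4) of Lemma 6 are preserved. Write $\varphi_\pi=\varphi_{T(\pi)}$.

In case (2), suppose that $\varphi_\pi(x_m)\to0$. By (7), $x_m\in D_{s^{(m)}}$ for words $s^{(m)}\in T(\pi)$ whose lengths tend to infinity. Since $e_a\rightharpoonup e_\infty$, Lemma 6(4) and (5) give $x_m\rightharpoonup c_g$, where $g$ is the unique branch. So only the failure of the algorithm remains to be proved, in both cases.

Let $\pi|N$ denote the first $N$ terms of $\alpha$ and $\beta$. Let $\pi^N$ be their extension with all later entries equal to $1$. We take the $\beta_n$ to be independent fair bits, independent of $\omega$.

**Step 2: exact zeros are almost surely never queried.** Fix $\alpha$. Suppose that $q_n(\omega,\pi)$ is the first query at a zero of $\varphi_\pi$. By Lemmas 5(2) and 6(1), the earlier answers are the same for $\pi$ and $\pi^N$ when $N$ is large. Hence, for some $n$ and $N$,

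$$\varphi_\pi(q_n(\omega,\pi^N))=0. \tag{8}$$

For fixed $n,N$, this event is jointly measurable in $(\omega,\beta)$, because $\pi^N$ takes finitely many values. Given $\omega$ and $\beta_1,\dots,\beta_N$, the point in (8) is fixed. It is a zero of $\varphi_\pi$ for at most one $\beta$, since $g\mapsto c_g$ is injective. Thus the union of the events (8) is null.

**Step 3: simulation from finite data.** Call $q$ *$N$-decided* if $\varphi_{\pi'}(q)$ has the same value for all $\pi'$ with $\pi'|N=\pi|N$. These points form a closed set.

Run the algorithm on $\pi^N$. Let $n(N)$ be the largest $n\le N$ for which its first $n$ queries are $N$-decided, and let $y_N$ be its output number $n(N)$. Then $y_N$ is measurable and depends only on $\omega$ and $\pi|N$. It is also output number $n(N)$ of the run on $\pi$. If that run never queries a zero, each of its queries is eventually decided, so $n(N)\to\infty$.

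**Step 4: decoding.** In case (2), let $\rho$ be the norm metric. In case (1), let

$$\rho(x,y)=\sum_j2^{-j}\min\{1,|\langle x-y,f_j\rangle|\},$$

where $\{f_j\}$ is an orthonormal basis of $E$. Weak convergence implies convergence in this metric.

Enumerate the nonempty words. Among the first $N$, keep those that belong to $T(\pi')$ whenever $\pi'|N=\pi|N$. Let $s^{(N)}$ be the first of them minimizing

$$\rho(y_N,c_s)+1/|s|,$$

and use the empty word if none is kept.

Suppose that $\rho(y_N,c_g)\to0$ for a branch $g$ of $T(\pi)$. Each prefix of $g$ is eventually kept, so the minimum tends to zero. Therefore

$$|s^{(N)}|\to\infty,\qquad \rho(c_{s^{(N)}},c_g)\to0.$$

We claim that $s^{(N)}$ eventually extends each $g|n$. In case (2), this holds because $c_g$ is interior to $D_{g|n}$ and the balls of level $n$ are disjoint. In case (1), the levels are finite. So every subsequence has a further subsequence agreeing with some branch $g'$ on longer and longer prefixes. Then $c_{g'}=c_g$, whence $g'=g$. This proves the claim.

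Apply the rule of Lemma 6(2) to the odd-position letters of $s^{(N)}$ and to $\alpha(1),\dots,\alpha(N)$. Call the result $Y_N(i)$, using $1$ if the rule returns no value. In the situation above, $Y_N(i)$ is eventually constant and recurrent for every $i$.

**Step 5: conclusion.** Choose $\alpha$ by Lemma 3, with random parameter $(\omega,\beta)$. By Fubini's theorem, there is a $\beta$ for which both the event of Lemma 3 and the events (8) are null in $\omega$. By Steps 2–4, the algorithm can converge to a zero of $\varphi_\pi$, in the relevant topology, only within these events. □

We now state our main theorem. For $K\in CB(E)$, let $\mathcal N_K$ be the class of nonexpansive mappings on $H_1=E\oplus\mathbb R$ whose values are translates of $K\times\{0\}$.

**Theorem 1.** *Let $E$ be a separable real Hilbert space and $K\in CB(E)$.*

1. *Suppose that $K$ is not $\sigma$-compact. For every randomized algorithm there is a demiclosed and demicompact $S\in\mathcal N_K$, with $F(S)\ne\emptyset$, such that, almost surely, the outputs do not converge weakly to a fixed point of $S$.*
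2. *Suppose that $K$ is $\sigma$-compact. Then one deterministic algorithm converges strongly to a solution of every solvable problem* **(SFPIP)** *with $S\in\mathcal N_K$. Demiclosedness is not needed.*

**Proof.** (1) Choose a ball system in $K$ by Lemma 4. For a tree $T$, define

$$S_T(x,t)=K\times\Big\{\sqrt{t^2+\varphi_T(x)^2}\Big\}. \tag{9}$$

The triangle inequality in $\mathbb R^2$ and Lemma 5(1) give

$$\widehat H(S_T(x,t),S_T(x',t'))^2\le|t-t'|^2+|\varphi_T(x)-\varphi_T(x')|^2\le|t-t'|^2+\|x-x'\|^2.$$

So $S_T\in\mathcal N_K$. Since the zeros of $\varphi_T$ lie in $K$,

$$F(S_T)=\varphi_T^{-1}(0)\times[0,\infty). \tag{10}$$

Let $T$ have finite nonempty levels. By König's lemma, $F(S_T)\ne\emptyset$. Suppose that $z_m=(x_m,t_m)$ is bounded and $d(z_m,S_Tz_m)\to0$. Put $a_m=\sqrt{t_m^2+\varphi_T(x_m)^2}$. Then $a_m-t_m\to0$, so

$$\varphi_T(x_m)^2=(a_m-t_m)(a_m+t_m)\to0,\qquad \liminf_mt_m\ge0.$$

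By Lemma 5(3), a subsequence of $\{z_m\}$ converges strongly to a fixed point. Hence $S_T$ is demicompact and demiclosed.

A query to $S_T$ can be answered by one query to $\varphi_T$. Apply Lemma 7(1) to the $E$-components of the outputs. By (10), the resulting tree has the required property.

(2) Write $K\times\{0\}=\bigcup_jK_j$, with $K_j$ nonempty, compact and increasing. Write $Sx=(K\times\{0\})+f(x)$. For a bounded set $V$, comparison of support functions gives $\widehat H(V+a,V+b)=\|a-b\|$. So $Sx$ determines $f(x)$, and $f$ is nonexpansive. The solution set is the union of the sets

$$Z_j=\{p\in\Omega:\|p\|\le j,\ p-f(p)\in K_j\}.$$

Query a dense sequence $\{q_i\}$. Let $C_{j,m}$ consist of those $p\in B(0,j)$ which satisfy, for all $i\le m$,

$$\begin{gathered}d(p,K_j+f(q_i))\le\|p-q_i\|,\qquad \|p-J_1q_i\|\le\|p-q_i\|,\\ \langle q_i-p,A^*e(q_i)\rangle\ge\|e(q_i)\|^2.\end{gathered}$$

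The last two conditions are closed and convex. The first is equivalent to

$$\max_{v\in K_j+f(q_i)}\big(2\langle p-q_i,v-q_i\rangle-\|v-q_i\|^2\big)\ge0,$$

which is weakly sequentially closed because $K_j$ is compact. Thus $C_{j,m}$ is weakly sequentially compact.

By (4) and the nonexpansiveness of $f$, we have $Z_j\subset C_{j,m}$. Letting $q_i$ approach $p$ shows that $\bigcap_mC_{j,m}=Z_j$. Hence the least $j=j(m)$ with $C_{j,m}\ne\emptyset$ is eventually the least $j_*$ with $Z_{j_*}\ne\emptyset$. Now apply Lemma 2 with $Z=Z_{j_*}$, taking $Q_m$ to be the open $1/m$-neighborhood of $C_{j(m),m}$. □

**Corollary 1.** *Let $K\in CB(E)$ be convex. An algorithm converging to a fixed point of every $S\in\mathcal N_K$ with $F(S)\ne\emptyset$ exists if and only if $K$ is compact. In particular, no algorithm on $\ell_2$ converges, even weakly, to a solution of every admissible problem* **(SFPIP)**.

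**Proof.** If $K$ is $\sigma$-compact, Baire's theorem gives a nonempty relatively open subset with compact closure. By convexity, this subset contains a homothetic copy of $K$, so $K$ is compact. Now use Theorem 1. For the last assertion, take $K$ to be the unit ball of $E=\ell_2$ and $B_1=0$, $B_2=0$. □

**Remark 1.** Countably many algorithms can be mixed into one randomized algorithm by giving each a positive probability. Hence a single mapping in Theorem 1(1) defeats any prescribed countable list of algorithms.

The mappings (9) have unbounded range. With one linear constraint, bounded range is enough.

**Theorem 2.** *Let $E=\ell_2$ and let $K$ be its closed unit ball. Let $B_1=0$, $A(x,t)=t$, and let $B_2$ be the normal cone of $\{0\}\subset\mathbb R$, so that $\Omega=E\times\{0\}$. Let $\mathcal B$ be the class of demiclosed $S\in\mathcal N_K$ with values in $K\times[0,1]$ and $F(S)\cap\Omega\ne\emptyset$. Let $\mathcal B_1$ be the subclass with exactly one solution.*

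1. *Every randomized algorithm almost surely fails to converge weakly to a solution for some $S\in\mathcal B$.*
2. *One deterministic algorithm converges weakly to the solution for every $S\in\mathcal B_1$.*
3. *Every randomized algorithm almost surely fails to converge strongly to the solution for some $S\in\mathcal B_1$.*

**Proof.** Use the system (5) and put

$$\bar S_T(x,t)=K\times\Big\{\min\big\{1,\sqrt{t^2+\varphi_T(x)^2}\big\}\Big\}. \tag{11}$$

This mapping is nonexpansive, and $F(\bar S_T)\cap\Omega=\varphi_T^{-1}(0)\times\{0\}$.

Let $T$ be either tree from Lemma 7. Suppose that $z_m=(x_m,t_m)\rightharpoonup(x,t)$ and $d(z_m,\bar S_Tz_m)\to0$. Then $(x,t)\in K\times[0,1]$. If $t=1$, this point is fixed. If $t<1$, then $\varphi_T(x_m)\to0$, as in the proof of Theorem 1. By Lemma 5(3) or Lemma 7(2), $\varphi_T(x)=0$, so the point is again fixed. Thus $\bar S_T$ is demiclosed, and Lemma 7 gives (1) and (3).

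For (2), search a dense sequence in $K\times\{0\}$ until a point with $r\le1/m$ appears. Output it and increase $m$. By Lemma 1, each search ends and every weak cluster point of the bounded output sequence is the unique solution. □

Next we show what the hypotheses of [14] do guarantee.

**Theorem 3.** *Let $H_1$ be separable.*

1. *There is a tower of height two such that, for every admissible problem* **(SFPIP)**, *the strong limit $\lim_m\lim_nx_{m,n}$ exists and is a solution.*
2. *Let $H_1=E\oplus\mathbb R$, and suppose that $K\in CB(E)$ is not $\sigma$-compact. No tower of finite height, even with weak limits, produces a fixed point for every $S\in\mathcal N_K$ with $F(S)\ne\emptyset$.*

**Proof.** (1) Let $\{q_i\}$ be dense, and put

$$Q_{m,n}=\{q_i:i\le n,\ r(q_i)\le1/m\},\qquad Q_m=\bigcup_nQ_{m,n}.$$

Let $x_{m,n}$ be the first point of $Q_{m,n}\cap W_m(Q_{m,n})$, or $0$ if $Q_{m,n}$ is empty. For fixed $m$, the $m$ acceptance decisions stabilize one after another as $n$ grows. Hence $x_{m,n}$ is eventually the first point of $Q_m\cap W_m(Q_m)$. By Lemma 1, the hypotheses of Lemma 2 hold with $Z=F(S)\cap\Omega$.

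(2) Apply a proposed tower to the mappings (9). Regard trees as points of the Cantor space of all sets of words. By Lemma 5(2), each query has countably many possible answers, each given on a Borel set of trees. So every member of the tower has countably many possible finite histories. It is therefore a Borel function on the Borel set where it terminates.

A sequence of Borel maps into a separable Hilbert space converges weakly on a Borel set, and its limit there is Borel. Consequently,

$$\{T:\text{the tower has a result }(x,t)\text{ on }S_T,\text{ and }\varphi_T(x)=0\}$$

is Borel. If the tower were correct, then by (10) and Lemma 5(1) this would be the set of trees having a branch. Over a countably infinite alphabet, that set is complete analytic and hence not Borel [20, Theorem 27.1]. □

Thus admissible problems on $\ell_2$ need exactly two limits. Finally, we show that dropping (2) is costly even when $S$ has only two values. Call an admissible instance *normalized* if $\|A\|\le1$ and some solution has norm at most $1$.

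**Theorem 4.** *There are absolute constants $c,\varepsilon_0>0$ such that the following hold for $k\ge2$ and $0<\varepsilon\le\varepsilon_0$.*

1. *For normalized instances with $|Sx|\le k$ for all $x$, a point with $r(x)\le\varepsilon$ can be found deterministically with $k^{4\varepsilon^{-2}+1}$ queries. Under the endpoint condition, $4\varepsilon^{-2}+1$ queries suffice.*
2. *If $\dim H_1\ge k\varepsilon^{-2}$, every randomized algorithm that finds such a point with probability at least $1/2$ on all these instances needs at least $k^{c\varepsilon^{-2}}$ queries. This holds even when $B_1=0$, $B_2=0$ and the fixed point is unique.*

**Proof.** (1) Grow a search tree from $0$. At a node $x$ with $r(x)>\varepsilon$, use the first rule that applies:

- if $d(x,Sx)>\varepsilon$, take the children $(x+v)/2$, $v\in Sx$;
- if $\|x-J_1x\|>\varepsilon$, take the child $J_1x$;
- otherwise take the child $x-\dfrac{\|e(x)\|^2}{\|A^*e(x)\|^2}A^*e(x)$.

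Fix a solution $p$ with $\|p\|\le1$. In the first case, some $v\in Sx$ has $\|v-p\|\le\|x-p\|$. For this $v$,

$$\Big\|\frac{x+v}2-p\Big\|^2\le\|x-p\|^2-\frac{\varepsilon^2}4.$$

In the other cases, (4) shows that the child is well defined and reduces the squared distance by at least $\varepsilon^2$. So some node of depth at most $4\varepsilon^{-2}$ has $r\le\varepsilon$, and breadth-first search finds it. Under (2), every $v\in Sx$ gives the displayed inequality, so one path suffices.

(2) Put $N=\lfloor(4\varepsilon)^{-2}\rfloor\ge4$ and $\eta=1/(2\sqrt N)$, so that $2\varepsilon\le\eta\le1/4$. Choose $N$ mutually orthogonal subspaces of dimension $k-1$, with projections $P_i$. In the $i$th, let $u_{i,1},\dots,u_{i,k}$ be the unit vertices of a regular simplex centered at $0$. Let $w$ be a unit vector orthogonal to all these subspaces, and fix $w(x)\in\{w,-w\}$ with $\langle w(x),x\rangle\le0$.

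For $\|x\|\le1/4$, let $i(x)$ be the first index with $\|P_ix\|\le1/(4\sqrt N)$. For $s\in[k]^N$, put

$$p=N^{-1/2}\sum_iu_{i,s_i},\qquad G_p=\{x:\|x\|>1/4,\ \|x-p\|<1\},$$

and define

$$Sx=\begin{cases}\{x+\eta u_{i(x),l}+\eta w(x):l\in[k]\},&\|x\|\le1/4,\\ \{0,p\}+\min\{\eta,\|x-p\|\}\,w(x),&x\in G_p,\\ \{0\},&\text{otherwise}.\end{cases}$$

In every case $d(x,Sx)\ge\min\{\eta,\|x-p\|\}$. Hence $S$ is demiclosed, $F(S)=\{p\}$, and every point with $r\le\varepsilon$ lies in $G_p$.

We check that $\widehat H(Sx,Sp)\le\|x-p\|$, where $Sp=\{0,p\}$ and $\|p\|=1$. This is immediate in the last two cases. In the first, every $v\in Sx$ satisfies

$$\|v\|\le\tfrac14+\sqrt2\,\eta\le\tfrac34\le\|x-p\|.$$

Moreover, the point with $l=s_{i(x)}$ satisfies

$$\|v-p\|^2-\|x-p\|^2\le2\eta^2-\frac{3\eta}{2\sqrt N}=-\eta^2.$$

Thus $S$ is quasi-nonexpansive.

Now choose $s$ uniformly and fix $x$ with $\|x\|>1/4$. Put $y=x/\|x\|$. If $x\in G_p$, then $\langle y,p\rangle>1/8$. By Hoeffding's inequality, this has probability at most $e^{-N/128}$.

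For large $k$ we need a better bound. Call $(i,l)$ *large* if $\langle y,u_{i,l}\rangle>1/(16\sqrt N)$. Since $\sum_{i,l}\langle y,u_{i,l}\rangle^2\le2$, there are at most $512N$ large pairs. If exactly $t$ of the pairs $(i,s_i)$ are large, the Cauchy–Schwarz inequality gives $\langle y,p\rangle\le1/16+\sqrt{t/N}$. So $x\in G_p$ forces $t\ge t_0=\lceil N/256\rceil$. For $k\ge2^{38}$, this has probability at most

$$\binom{512N}{t_0}k^{-t_0}\le(2^{19}/k)^{t_0}\le k^{-N/512}.$$

Together, the two bounds give $\mathbb P\{x\in G_p\}\le k^{-c_1N}$ for all $k\ge2$, with an absolute $c_1>0$.

Outside $G_p$, the answers do not depend on $p$. Fix $\omega$ and run the algorithm for $n$ queries using these answers only. The true run can succeed only if one of these queries, or the output, lies in $G_p$. So the average success probability is at most $(n+1)k^{-c_1N}$, which proves (2). □

**Remark 2.** The mappings in Theorem 4(2) are discontinuous, and we do not claim that bound for nonexpansive mappings. In finite dimension, nonexpansive mappings obey a different exponential bound.

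Use (11) with $K$ the unit ball of $\mathbb R^d$, with the constraint of Theorem 2, and with $\varphi_T$ replaced by $\min\{\|x-z\|,3\varepsilon\}$, where $\varepsilon<1/6$. Let $z$ range over a maximal $6\varepsilon$-separated subset of $K$, which has at least $(6\varepsilon)^{-d}$ points. A point with $r\le\varepsilon$ has $\|x-z\|\le2\varepsilon$. The answers do not depend on $z$ outside the disjoint balls $\|x-z\|<3\varepsilon$. Hence $n$ queries succeed with average probability at most $(n+1)(6\varepsilon)^d$.

## 4. Applications

In this section, $K$ is the closed unit ball of $\ell_2$, and $\mathcal B,\mathcal B_1$ are the classes of Theorem 2.

### 4.1. The Variational Inequality Problem

Let $C\subset H_1$ be nonempty, closed and convex, and let $G:H_1\to H_1$ be monotone and Lipschitz. The *variational inequality problem* **(VIP)** has the solution set

$$\Gamma=\{p\in C:\langle Gp,y-p\rangle\ge0\text{ for all }y\in C\}.$$

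We ask for a point of $F(S)\cap\Gamma$.

**Theorem 5.** *On a separable Hilbert space, a tower of height two converges strongly to a point of $F(S)\cap\Gamma$ whenever this set is nonempty and $S$ is quasi-nonexpansive and demiclosed. On $\ell_2\oplus\mathbb R$, no algorithm does so for all such $S$, even weakly. This remains true when $C$ is bounded, $G$ is an orthogonal projection of rank one, and $S$ is nonexpansive with convex values in $C$.*

**Proof.** The sum of $G$ and the normal cone of $C$ is maximal monotone, with zero set $\Gamma$. Take this sum as $B_1$, take $B_2=0$, and apply Theorem 3(1).

For the negative part, let $C=K\times[0,1]$ and $G(x,t)=(0,t)$. Then $\Gamma=K\times\{0\}$, and Theorem 2(1) applies. □

### 4.2. Game Theory

The scheme (3) was applied in [14] to best response mappings. Consider any learning procedure, possibly randomized and centrally coordinated, that makes finitely many evaluations of pay-offs or best response sets in each round.

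Call a two-player game *regular* if its pay-offs are Lipschitz, each is concave in the player's own strategy, and the joint best response mapping is nonexpansive and demiclosed.

**Theorem 6.** *For every such procedure, the following hold:*

1. *There is a regular game with strategy sets $K\times[0,\infty)$ which has a Nash equilibrium, but in which play almost surely does not converge weakly to one.*
2. *There is a regular game with strategy sets $K\times[0,1]$ which has exactly one Nash equilibrium with last coordinates zero, but in which play almost surely does not converge strongly to it.*

**Proof.** Let $S$ be given by (9) in case (1) and by (11) in case (2). Define the pay-offs

$$p_1(u,v)=-d(u,Sv),\qquad p_2(u,v)=-\|v-u\|.$$

They are Lipschitz, and they are concave in the player's own strategy because $Sv$ is convex. The joint best response is $R(u,v)=Sv\times\{u\}$, and

$$\widehat H(R(u,v),R(u',v'))^2=\widehat H(Sv,Sv')^2+\|u-u'\|^2.$$

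So $R$ is nonexpansive. If $d((u_n,v_n),R(u_n,v_n))\to0$, then $u_n-v_n\to0$ and $d(v_n,Sv_n)\to0$. Hence $R$ is demiclosed whenever $S$ is.

The Nash equilibria are the pairs $(p,p)$ with $p\in F(S)$. Each evaluation at $(u,v)$ can be answered from $Sv$. Thus the strategies of either player are the outputs of an algorithm for $S$. The mappings constructed in Theorems 1(1) and 2(3) now give the two assertions. □
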